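# One Regression Suffices: A Short Proof and a Correction of the Utility-Optimal Nonlinear Shrinkage Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassance, Vanderveken, and Vrins (2025, Proposition 5) state a formula for the expected out-of-sample utility of a mean-variance portfolio under nonlinear covariance shrinkage, together with its maximizer. The proposition is false as printed, and we prove a corrected version by a short elementary argument. The closed form of their criterion follows from one least-squares regression, and its maximization reduces to two scalar equations. Their intensities maximize the criterion only if all principal components have the same squared Sharpe ratio. We determine when a maximizer exists and compute it. Their finite-sample bounds, value formula, utility guarantee, and sign threshold remain valid for the criterion. Finally, in their sampling model, amended so that the sample mean has the covariance implied by actual returns, the criterion is identically the expected utility for normal returns but for no other i.i.d. scale mixture of normals with finite tail constants.

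**Keywords:** estimation risk, inverse Wishart distribution, mean-variance portfolio, nonlinear shrinkage.

**JEL Classification:** G11.

## 1 Introduction

An investor who estimates a mean-variance portfolio from a short sample loses utility through errors in both the mean and the covariance matrix. Kan and Zhou (2007) measure this loss by the expected out-of-sample utility (EU) and find the best rescaling of the sample portfolio under normality. Kan and Lassance (2025) allow for fat tails. A separate literature corrects the sample eigenvalues, linearly (Ledoit and Wolf, 2004) or one at a time (Ledoit and Wolf, 2017).

Lassance, Vanderveken, and Vrins (2025), henceforth LVV, join these two lines of work by choosing one intensity per eigenvalue with the EU as the objective. Their main result, Proposition 5, gives a quadratic formula for the EU, a closed-form maximizer, a guarantee that this maximizer does at least as well as uniform shrinkage, and a threshold for the sign of the shrunk eigenvalues. Their proof, the only one we know, imports the elliptical moment formulas of Kan and Lassance (2025) and a Wishart identity of Haff (1979). It then inverts an $N\times N$ matrix by the Sherman–Morrison formula.

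Our aim is a simpler proof. **We do not prove the proposition as printed, because two of its assertions are false.** First, the matrix of the quadratic form is not symmetric, and the stated maximizer is computed as though it were. Second, the quadratic formula is not the EU under the stated sampling hypothesis.

Proposition 1 below is the corrected result. It holds for all sample sizes and tail constants that LVV allow, and it uses none of the three tools above. One regression produces the quadratic form entry by entry. Two sums solve the first-order conditions. The utility guarantee, which LVV deduce from the false optimality claim, follows from the Cauchy–Schwarz and Jensen inequalities. Two complementary results, which this proof does not use, identify when the criterion equals the EU and establish the required properties of the tail constants.

The ingredients are classical. Stevens (1998) describes the inverse covariance matrix through regressions, and the sampling version is part of the theory of partitioned Wishart matrices (Muirhead, 1982, Section 3.2). The moments in our Lemma 1 are well known (Haff, 1979; von Rosen, 1988). For the complementary results we use orthogonal invariance, as Cook and Forzani (2011) do for singular Wishart matrices and Collins et al. (2012) do for compound Wishart matrices. Our contribution is the shorter route and the two corrections.

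Section 2 defines the criterion, Section 3 maximizes it, and Section 4 relates it to the EU. Section 5 concludes. The supplementary material holds the proofs.

## 2 Statement of the problem

We first fix notation and then describe the objective that LVV optimize.

### 2.1 Portfolio and shrinkage intensities

There are $N\ge2$ assets, whose excess returns have mean $\mu$ and positive-definite covariance matrix $\Sigma=V\Lambda V'$, with eigenpairs $(\lambda_i,v_i)$. The squared Sharpe ratio of the $i$-th principal component is $\theta_i^2=(v_i'\mu)^2/\lambda_i$, and $\theta^2=\sum_i\theta_i^2$. The sample size is $T\ge N+5$. We write

$$
m=T-N-2,\qquad \rho=\frac{N}{T-2}\in(0,1),\qquad h=\frac{(m+1)(m-2)}{m(T-1)}\in(0,1).
$$

Given intensities $\delta_i<1$, put $f_i=1-\delta_i$, $F=\operatorname{diag}(f)$, and $\Sigma_D=VF^{-1}\Lambda V'$. An investor with risk aversion $\gamma>0$ and estimates $(\hat\mu,\hat\Sigma_D)$ holds $\hat w=\gamma^{-1}\hat\Sigma_D^{-1}\hat\mu$ and obtains

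$$
\mathrm{EU}(\delta)=\mathbb E\Big[\hat w'\mu-\frac\gamma2\,\hat w'\Sigma\hat w\Big]. \tag{1}
$$

### 2.2 The utility criterion

LVV treat $\hat\Sigma_D$ as a sample covariance matrix from a population with covariance $\Sigma_D$, an approximation they acknowledge. Fat tails enter through three positive constants $k_1,k_2,k_3$, which equal one under normality and are defined in Section 4. Their equations (SM30) and (SM32) then identify the EU with

$$
\mathcal U(\delta)=\frac{k_1}{\gamma}\,\mathbb E\big[\mu'S^{-1}\mu\big]-\frac1{2\gamma}\,\mathbb E\operatorname{tr}\big(\Sigma S^{-1}\Psi S^{-1}\big),\qquad \Psi=k_2\mu\mu'+\frac{k_3}{T}\Sigma, \tag{2}
$$

where $(T-1)S$ is Wishart with $T-1$ degrees of freedom and scale $\Sigma_D$.

When $k_1=k_2=k_3=1$, (2) is simply (1) with $\hat\Sigma_D=S$ and an independent $\hat\mu\sim\mathcal N(\mu,\Sigma/T)$. We call $\mathcal U$ the *criterion* and examine the general identification in Section 4.

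## 3 Optimal nonlinear shrinkage

This section states the main result and compares it with the original.

### 3.1 The criterion and its maximizer

Define

$$
b_i=k_2\theta_i^2+\frac{k_3}{T},\qquad B=\sum_i b_i,\qquad H=\sum_i\frac1{b_i},\qquad L=2m+N,
$$

$$
R_i=\frac{k_1\theta_i^2}{b_i},\qquad \bar R=\frac1N\sum_iR_i,\qquad R_0=\frac{k_1\theta^2}{B}.
$$

Consider the two-parameter family of intensities

$$
\delta_i(a,d)=1-h\Big(R_i-a-\frac d{b_i}\Big). \tag{3}
$$

The intensities in LVV's equations (23) and (26) are, respectively,

$$
\delta^{\rm LVV}=\delta(\rho\bar R,0)\qquad\text{and}\qquad \delta^{\rm cst}=\big(1-h(1-\rho)R_0\big)\mathbf 1_N .
$$

**Proposition 1** *Let $N\ge2$ and $T\ge N+5$, and let $k_1,k_2,k_3$ be any positive numbers.*

1. *The criterion (2) equals*

$$
\mathcal U(\delta)=\frac{k_1(T-1)}{\gamma m}\sum_if_i\theta_i^2-\frac{(T-1)^2}{2\gamma m(m-2)}\,f'Af,\qquad A_{ij}=b_i\Big(\mathbb 1_{i=j}+\frac{\mathbb 1_{i\ne j}}{m+1}\Big). \tag{4}
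$$

   *As in LVV, this polynomial defines $\mathcal U$ on all of $\mathbb R^N$.*

2. *$\mathcal U$ is bounded above on $\mathbb R^N$ if and only if $BH<L^2$. In that case its unique maximizer is $\delta^\star=\delta(a^\star,d^\star)$, where*

$$
a^\star=\frac{LN\bar R-BHR_0}{L^2-BH},\qquad d^\star=\frac{B(LR_0-N\bar R)}{L^2-BH}. \tag{5}
$$

   *The vector $\delta^{\rm LVV}$ is a maximizer if and only if $\theta_1^2=\dots=\theta_N^2$. Among vectors with equal entries, $\delta^{\rm cst}$ is always the unique maximizer.*

3. *At $\delta^{\rm LVV}$, at $\delta^{\rm cst}$, and at $\delta^\star$ when it exists,*

$$
\mathcal U(\delta)=\frac{k_1(T-1)}{2\gamma m}\sum_i(1-\delta_i)\theta_i^2. \tag{6}
$$

   *Moreover, $\mathcal U(\delta^{\rm LVV})\ge\mathcal U(\delta^{\rm cst})\ge0$.*

4. *For $(a,d)=(\rho\bar R,0)$, and for $(a,d)=(a^\star,d^\star)$ when $BH<L^2$, we have $k_1-k_2a>0$ and*

$$
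\delta_i(a,d)<1\iff\theta_i^2>\frac{d+ak_3/T}{k_1-k_2a}. \tag{7}
$$

   *If $k_2\ge k_1$, then $\delta^{\rm cst}\in[0,1]^N$ and $0\le\delta_i^{\rm LVV}\le1+h\rho\bar R$, with equality on the right when $\theta_i^2=0$.*

Equations (4) and (6), with the inequalities following (6), are LVV's (22) and (25). Part 4 contains their bounds (24) and their threshold (27). It also shows that the assumption they attach to the threshold always holds. The condition $k_2\ge k_1$ and the limit as $T\to\infty$ are established in Proposition 3.

**Remark 1** Taking $f_i=\lambda_i/((1-s)\lambda_i+s\operatorname{tr}(\Lambda)/N)$ in (4) gives the formula in LVV's Proposition 3 for linear shrinkage with intensity $s$.

### 3.2 Comparison with the original intensities

LVV's equation (SM47) uses $2Af$ as the gradient of $f'Af$, whereas the gradient is $(A+A')f$. The effect can be checked by hand. Take $N=2$, $T=10$, $k_1=k_2=k_3=1$, and $(\theta_1^2,\theta_2^2)=(0.1,0.3)$. With $f=hg$, formula (4) reads

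$$
\frac{9\gamma}{7}\,\mathcal U=0.1g_1+0.3g_2-\frac12\Big[0.2g_1^2+0.4g_2^2+\frac16(g_1+g_2)(0.2g_1+0.4g_2)\Big].
$$

The vector $\delta^{\rm LVV}$ corresponds to $g=(11/32,19/32)$, where the right side is $0.10625$. At $g=(0.3,0.6)$ it is $0.1065$.

The gap is small here, but it need not be. With $(\theta_1^2,\theta_2^2)=(0,20)$ we have $BH>203>196=L^2$, so the polynomial has no maximum.

## 4 The criterion and the expected utility

We now ask when (2) equals (1). Let $y_t=\sqrt{\tau_t}\,z_t$ for $t=1,\dots,T$. The $z_t$ are i.i.d. $\mathcal N(0,I_N)$, and the vector of scales $(\tau_t)$ is independent of them, with $\tau_t>0$ and $\mathbb E\tau_t=1$. LVV take the scales to be i.i.d.; we allow any joint law. Let $\bar y$ be the sample mean, $W=\sum_t(y_t-\bar y)(y_t-\bar y)'$, and $P=W^{-1}$. With $c=(m+1)m(m-2)/(T-2)$, the constants of Kan and Lassance (2025) are

$$
k_1=\frac mN\,\mathbb E\operatorname{tr}P,\qquad k_2=\frac cN\,\mathbb E\operatorname{tr}(P^2),\qquad k_3=\frac{cT}N\,\mathbb E\|P\bar y\|^2. \tag{8}
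$$

The model for the covariance estimate is $\hat\Sigma_D=\Sigma_D^{1/2}W\Sigma_D^{1/2}/(T-1)$.

There are two candidates for the mean estimate. LVV's hypothesis draws $\hat\mu$ and $\hat\Sigma_D$ from one sample with covariance $\Sigma_D$, so that $\hat\mu=\mu+\Sigma_D^{1/2}\bar y$. Their proof instead gives $\hat\mu$ the covariance $\Sigma/T$ implied by actual returns, which corresponds to $\hat\mu=\mu+\Sigma^{1/2}\bar y$. We treat both.

**Proposition 2** *Let $N\ge2$ and $T\ge N+5$, and suppose the constants (8) are finite. Restrict the intensities to $\delta_i<1$.*

1. *If $\hat\mu=\mu+\Sigma_D^{1/2}\bar y$ and $\mu=0$, then*

$$
\mathrm{EU}(\delta)=-\frac{(T-1)^2k_3}{2\gamma cT}\sum_if_i .
$$

   *This is linear in $f$, so it differs from (4), even under normality.*

2. *If $\hat\mu=\mu+\Sigma^{1/2}\bar y$, then $\mathrm{EU}(\delta)=\mathcal U(\delta)$ whenever the $\delta_i$ are all equal. The equality holds for all $\mu$ and $\delta$ if and only if $\tau_1=\dots=\tau_T$ almost surely. For i.i.d. scales, this means that returns are normal.*

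Thus, under i.i.d. fat tails, the constants (8) describe uniform shrinkage exactly, in agreement with Kan and Lassance (2025). Using them in (4) with unequal intensities is a further approximation.

Our last result supplies the properties of the constants needed for LVV's remaining assertions. The inequality $k_2\ge k_1$ is quoted by LVV from Kan and Lassance (2025); we prove it here to remain self-contained.

**Proposition 3** *Under the assumptions of Proposition 2, the following holds.*

1. *$k_2\ge k_1^2\ge k_1\ge1$.*

2. *Suppose the scales are i.i.d., and let $T\to\infty$ with their law and $(N,\mu,\Sigma)$ fixed. Then $k_1,k_2\to1$ and $k_3=O(1)$. Consequently, $\delta_i^{\rm LVV}\to0$ whenever $\theta_i^2>0$.*

## 5 Conclusion

The criterion of LVV can be evaluated with one regression and maximized with two scalar equations. Their intensities are generally not its maximizer, but under this criterion they always do at least as well as uniform shrinkage. The maximizer is given by (3) and (5) when $BH<L^2$. Proposition 2 delimits when the criterion is an exact expected utility in their sampling model. We make no claim about the exact EU of an estimator built on the sample eigenvectors, and our results do not dispute the empirical performance that LVV report.

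---

# Supplementary Material

Section A is the complete proof of Proposition 1. Section B proves the results of Section 4.

## A Proof of the main result

### Proof of Proposition 1

**Part 1.** The only probabilistic input is the following lemma.

**Lemma 1** *Let $G$ be a $(T-1)\times N$ matrix of independent standard normal variables, and let $Q=(G'G)^{-1}$. Then*

$$
\mathbb EQ=\frac{I_N}{m},\qquad \mathbb E[Q_{ij}Q_{il}]=\frac{\mathbb 1_{j=l}}{m(m-2)}\Big(\mathbb 1_{i=j}+\frac{\mathbb 1_{i\ne j}}{m+1}\Big).
$$

*Proof of Lemma 1.* By symmetry, take $i=1$. Write $G=[x,X]$ and regress $x$ on $X$, with coefficient vector $\beta$ and residual $e=x-X\beta$. Since $G'G(1,-\beta')'=G'e=(\|e\|^2,0,\dots,0)'$, the first row of $Q$ is

$$
(1,-\beta')/\|e\|^2 .
$$

Given $X$, the vectors $X\beta$ and $e$ are projections of $x$ on orthogonal subspaces. Hence $\beta\sim\mathcal N(0,(X'X)^{-1})$ and $\|e\|^2\sim\chi^2_{m+2}$, independently. The chi-square density gives $\mathbb E\|e\|^{-2}=1/m$ and $\mathbb E\|e\|^{-4}=1/(m(m-2))$.

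The diagonal of the positive-definite matrix $Q$ is therefore integrable, hence so is $Q$, and $\mathbb EQ=I_N/m$. This first-moment formula also holds for a single column. Applied to $X$, which has one column fewer than $G$, it gives

$$
\mathbb E\beta\beta'=\mathbb E(X'X)^{-1}=I_{N-1}/(m+1).
$$

The second moments follow by independence. ∎

The criterion (2) is unchanged when returns are transformed by $\Lambda^{-1/2}V'$. In these coordinates,

$$
\Sigma=I_N,\qquad \mu_i^2=\theta_i^2,\qquad \Psi_{jj}=b_j,\qquad S^{-1}\overset d=(T-1)F^{1/2}QF^{1/2}.
$$

Lemma 1 now gives $\mathbb E[\mu'S^{-1}\mu]=\frac{T-1}{m}\sum_if_i\theta_i^2$ and

$$
\mathbb E\operatorname{tr}(S^{-1}\Psi S^{-1})=(T-1)^2\sum_{i,j}f_if_jb_j\,\mathbb EQ_{ij}^2=\frac{(T-1)^2}{m(m-2)}f'Af .
$$

This is (4).

**Part 2.** The number $R_0$ is the $b$-weighted mean of the $R_i$. It is also the value at $x=\theta^2/N$ of the concave function $k_1x/(k_2x+k_3/T)$. The Cauchy–Schwarz and Jensen inequalities therefore give

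$$
\sum_ib_iR_i^2\ge BR_0^2,\qquad 0\le\bar R\le R_0<k_1/k_2. \tag{A1}
$$

Substitute $f=hg$ in (4). Then $\mathcal U=\frac{(T-1)h}{\gamma m}J(g)$, where $J=\ell-q/2$ and

$$
\ell(g)=\sum_ib_iR_ig_i,\qquad q(g)=\sum_ib_ig_i\Big(g_i+\frac1m\sum_jg_j\Big).
$$

The partial derivatives are

$$
\partial_iJ=b_i(R_i-g_i-a)-d,\qquad\text{with}\quad a=\frac1{2m}\sum_jg_j,\quad d=\frac1{2m}\sum_jb_jg_j. \tag{A2}
$$

So the stationary points are the vectors $g_i=R_i-a-d/b_i$ that are consistent with the two sums in (A2), that is,

$$
La+Hd=N\bar R,\qquad Ba+Ld=BR_0. \tag{A3}
$$

For $BH\ne L^2$, the solution is (5).

To decide whether this is a maximum, put $x_i=\sqrt{b_i}\,g_i$, $u_i=\sqrt{b_i}$, and $v_i=1/\sqrt{b_i}$. Then $q=\|x\|^2+(u'x)(v'x)/m$. The smallest eigenvalue of $uv'+vu'$ is $u'v-\|u\|\|v\|=N-\sqrt{BH}$. Hence the minimum of $q$ on $\|x\|=1$ is $(L-\sqrt{BH})/(2m)$.

- If $BH<L^2$, then $J$ is strictly concave and its stationary point is the unique maximizer.
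- If $BH>L^2$, then $q$ takes a negative value and $J$ is unbounded above.
- If $BH=L^2$, then the $b_i$ are not all equal, so $R_0>0$. System (A3) would force $LR_0=N\bar R$, contradicting (A1) and $L>N$. A quadratic polynomial without a stationary point is unbounded above.

The vector $\delta^{\rm LVV}$ corresponds to $g_i^{\rm LVV}=R_i-\rho\bar R$. Since $N(1-\rho)=m\rho$, it satisfies

$$
g_i^{\rm LVV}+\frac1m\sum_jg_j^{\rm LVV}=R_i. \tag{A4}
$$

At this point, (A2) becomes $\partial_iJ=ab_i-d$ with $a=\rho\bar R/2$. If the $\theta_i^2$ are not all equal, then $a>0$ and these derivatives cannot all vanish. If they are all equal, the derivatives vanish and $BH=N^2<L^2$, so the point is the maximizer.

Finally, $J(s\mathbf 1_N)=BR_0s-Bs^2/(2(1-\rho))$ is maximized only at $s=(1-\rho)R_0$. This gives $\delta^{\rm cst}$.

**Part 3.** Equation (6) says that $J=\ell/2$, or equivalently $q=\ell$. For $\delta^{\rm LVV}$ this is immediate from (A4). For $\delta^\star$ and $\delta^{\rm cst}$ it holds because $s\mapsto J(sg)$ is maximal at $s=1$. It remains to compare values of $\ell$, and (A1) gives

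$$
\ell(g^{\rm LVV})=\sum_ib_iR_i^2-\rho\bar R\,BR_0\ \ge\ (1-\rho)BR_0^2=\ell(g^{\rm cst})\ \ge\ 0 .
$$

**Part 4.** By (3), $\delta_i(a,d)<1$ if and only if $(k_1-k_2a)\theta_i^2>d+ak_3/T$. In both cases $a\le R_0<k_1/k_2$. Indeed, (A1) gives $\rho\bar R\le R_0$ and $d^\star\ge0$, and (A3) then gives $a^\star=R_0-Ld^\star/B\le R_0$. This proves (7).

If $k_2\ge k_1$, then $R_0$ and every $R_i$ lie in $[0,1]$. The bounds follow from the definitions of $\delta^{\rm LVV}$ and $\delta^{\rm cst}$, because $h,\rho\in(0,1)$. ∎

## B Proofs of the complementary results

Both proofs compare $P$ with its Gaussian counterpart $Q$. Let $C$ be a $T\times(T-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1_T^\perp$, and let $\Omega=C'\operatorname{diag}(\tau_1,\dots,\tau_T)C$. Conditioning on the scales shows that $W\overset d=G'\Omega G$, with $G$ as in Lemma 1 and independent of $\Omega$.

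By rotation invariance of $G$, the matrix $\Gamma=GQ^{1/2}$ is a uniformly distributed orthonormal $N$-frame, independent of $Q$. Therefore

$$
P\overset d=Q^{1/2}KQ^{1/2},\qquad K=(\Gamma'\Omega\Gamma)^{-1},
$$

where $K$ is independent of $Q$ and its law is invariant under orthogonal conjugation.

For fixed vectors $u,v$, this invariance gives

$$
u'Kv\overset d=(u'v)K_{11}\pm\big(\|u\|^2\|v\|^2-(u'v)^2\big)^{1/2}K_{12}
$$

with either sign. Condition on $Q$ and take for $u,v$ the first and $j$-th columns of $Q^{1/2}$. The case $j=1$ gives $\mathbb EP_{11}=\mathbb EK_{11}/m$, so $k_1=\mathbb EK_{11}$. Squaring and averaging over the two signs gives, for every $j$,

$$
\mathbb EP_{1j}^2=\mathbb EK_{11}^2\;\mathbb EQ_{1j}^2+\mathbb EK_{12}^2\;\mathbb E\big[Q_{11}Q_{jj}-Q_{1j}^2\big]. \tag{B1}
$$

Also, by (8), permutation symmetry, and Lemma 1, every $i$ satisfies

$$
\sum_j\mathbb EP_{ij}^2=\frac{k_2}{c},\qquad \sum_j\mathbb EQ_{ij}^2=\frac1c,\qquad \mathbb E(P\bar y)_i^2=\frac{k_3}{cT}. \tag{B2}
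$$

### Proof of Proposition 2

Use the coordinates of Section A and replace each $V'y_t$ by $y_t$, which preserves the joint law. With $\varepsilon=\hat\mu-\mu$, we have

$$
\gamma\hat w=(T-1)F^{1/2}PF^{1/2}(\mu+\varepsilon).
$$

Changing the sign of all the $y_t$ fixes $P$ and reverses $\varepsilon$, so averaging the utility over this change removes the terms linear in $\varepsilon$. Changing the sign of one coordinate shows that $\mathbb EP$ is diagonal and that $\mathbb E[P_{ij}P_{il}]=0$ for $j\ne l$. Hence

$$
\gamma\,\mathrm{EU}=\frac{k_1(T-1)}m\sum_if_i\theta_i^2-\frac{(T-1)^2}2\Big[\sum_{i,j}f_if_j\theta_j^2\,\mathbb EP_{ij}^2+\mathbb E\big\|F^{1/2}PF^{1/2}\varepsilon\big\|^2\Big]. \tag{B3}
$$

Since utility is bounded above, this identity is valid even if the last expectation is infinite.

**Part 1.** Here $\varepsilon=F^{-1/2}\bar y$. By (B2), the last expectation in (B3) is $k_3\sum_if_i/(cT)$. Setting $\mu=0$ gives the claim.

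**Part 2.** Here $\varepsilon=\bar y$. If $f=s\mathbf 1_N$, then by (B2) the bracket in (B3) equals $s^2B/c=f'Af/(m(m-2))$. Thus $\mathrm{EU}=\mathcal U$.

Suppose next that all scales equal one variable $\tau$. Then $\hat\Sigma_D=\tau S$ and $\bar y=\sqrt\tau\,\bar z$, with $\tau$, $S$, and $\bar z$ independent. Lemma 1 and (8) give $k_1=k_3=\mathbb E\tau^{-1}$ and $k_2=\mathbb E\tau^{-2}$. Now $\gamma\hat w=S^{-1}\xi$, where $\xi=\mu/\tau+\bar z/\sqrt\tau$ is independent of $S$ and satisfies $\mathbb E\xi=k_1\mu$ and $\mathbb E\xi\xi'=\Psi$. So (1) equals (2).

Conversely, suppose that $\mathrm{EU}=\mathcal U$ for all $\mu$ and $\delta$. Subtract the case $\mu=0$ and compare the coefficients of $f_1^2\theta_1^2$ and $f_1f_2\theta_2^2$ in (B3) and (4). This gives

$$
\mathbb EP_{1j}^2=k_2\,\mathbb EQ_{1j}^2,\qquad j=1,2 .
$$

In (B1), $j=1$ then yields $\mathbb EK_{11}^2=k_2$. Since $Q_{11}Q_{22}>Q_{12}^2$, the case $j=2$ yields $\mathbb EK_{12}^2=0$. By permutation symmetry, $K$ is almost surely diagonal, and so is $\Gamma'\Omega\Gamma$.

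The frame $\Gamma$ is uniform and independent of $\Omega$. By Fubini's theorem and continuity, almost surely $u'\Omega v=0$ for every orthogonal pair $u,v$. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. For distinct $r,s,t$, the vectors $u=C'(e_s-e_t)$ and $v=C'(e_s+e_t-2e_r)$ are orthogonal, and $u'\Omega v=\tau_s-\tau_t$. All scales therefore coincide. If they are also independent, they equal their mean, one. ∎

### Proof of Proposition 3

**Part 1.** Sum (B1) over $j$ and use (B2). This gives $k_2\ge\mathbb EK_{11}^2\ge k_1^2$. Next, $\mathbb E\Omega=I_{T-1}$ implies $\mathbb E(K^{-1})_{11}=1$. Since $K_{11}\ge1/(K^{-1})_{11}$, Jensen's inequality gives $k_1\ge1$.

**Part 2.** Let $S_T=W/(T-1)$, and let $T_0$ be a sample size at which the constants are finite. The sample covariance matrix is a U-statistic, so $S_T$ is the average of the sample covariance matrices of all subsamples of size $T_0$. By convexity, $\operatorname{tr}(S_T^{-2})$ is at most an average of variables distributed as the integrable variable $\operatorname{tr}(S_{T_0}^{-2})$. The sequence is therefore uniformly integrable.

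Since $S_T\to I_N$ almost surely, $\mathbb E\operatorname{tr}(S_T^{-2})\to N$. Thus $k_2\to1$, and $k_1\to1$ by Part 1.

For $k_3$, split the sample into two halves, up to rounding, with means $\bar y^{(1)},\bar y^{(2)}$ and centered scatter matrices $W_1,W_2$. We have $W\succeq W_1$ and $W\succeq W_2$, and $\bar y$ is a convex combination of the two means. Hence

$$
\|P\bar y\|^2\le\operatorname{tr}(W_2^{-2})\,\|\bar y^{(1)}\|^2+\operatorname{tr}(W_1^{-2})\,\|\bar y^{(2)}\|^2 .
$$

In each product the factors are independent, with expectations $O(T^{-2})$ and $O(T^{-1})$. Since $cT=O(T^3)$, we obtain $k_3=O(1)$.

Finally, if $\theta_i^2>0$, then $R_i\to1$, while $h\to1$ and $\rho\bar R\to0$. Therefore $\delta_i^{\rm LVV}\to0$. ∎
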